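# ESTIMATION OF A PROBABILITY DENSITY FUNCTION: WHEN THE OPTIMAL KERNEL CAN BE BEATEN

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a square integrable density $f$ with characteristic function $\phi$, and let $\tilde\phi_n(t)=n^{-1}\sum_j e^{itX_j}$. A kernel estimator of $f$ has Fourier transform $\hat\phi_n=A_n\tilde\phi_n$. We judge every estimator, of this form or not, by

$$I_n^2=2\pi E\int|\hat f_n-f|^2dx=E\int|\hat\phi_n-\phi|^2dt.$$

Watson and Leadbetter [12] found that the least value of $I_n^2$ over nonrandom $A_n$ is

$$J_n^2=\int\frac{|\phi|^2(1-|\phi|^2)}{1+(n-1)|\phi|^2}\,dt.\tag{1.1}$$

The minimizing $A_n$ depends on the unknown modulus $|\phi|$. Pickands [6] defined efficiency as the limit of $J_n^2/I_n^2$, and studied it on the following classes.

DEFINITION. Suppose that $\beta(t)=-t\,d\log|\phi(t)|^2/dt$ exists for large $t$. Then $\phi\in C_\alpha$, $1<\alpha\le\infty$, if $\beta(t)\to\alpha$, and $\phi\in D_\gamma$, $0<\gamma<\infty$, if $\beta(t)/t^\gamma$ has a finite positive limit.

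The main result of [6] is that a cut-off chosen from the sample has efficiency at least one on every $D_\gamma$, provided the ratio of the loss to $J_n^2$ is truncated before its expectation is taken. That estimator has efficiency zero when $|\phi|$ decreases algebraically.

Later work removed both limitations. Rigollet [7] and Dalelane [3] matched the best nonincreasing $A_n$, with leading constant one and an additive remainder. Efromovich [4] did the same for the best blockwise constant $A_n$, for all square integrable $f$. When $|\phi|$ is monotone and the remainder is negligible, such results give efficiency one. Plug-in versions of the optimal $A_n$ are proposed in [1] and [11]. In all of this work the target is $J_n^2$ or something larger.

We show that this target can be passed, and we determine by how much on $C_\infty$. We construct one estimator $A_n\tilde\phi_n$, with $A_n$ depending on the sample alone, such that for every $\phi\in C_\alpha$, $1<\alpha<\infty$,

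$$\limsup_{n\to\infty}\frac{I_n^2}{J_n^2}\le\kappa_\alpha\le1-\frac12\prod_{j=1}^4\Big(1-\frac1{j\alpha}\Big)<1.\tag{1.2}$$

The constant $\kappa_\alpha$ is defined in (2.2). The bound is below $0.87$ for the exponential density and below $0.72$ for the double exponential. For every $\phi\in C_\infty$ the same estimator satisfies

$$\limsup_{n\to\infty}\frac{I_n^2}{J_n^2}\le\frac{1+e^{-2/c}}2,\qquad c=c(\phi)=\limsup_{t\to\infty}\frac{\beta(t)}{\log t}.\tag{1.3}$$

The bound is read as $\frac12$ when $c=0$ and as $1$ when $c=\infty$.

For each $c\in[0,\infty]$, no estimator of any kind satisfies (1.3) with a smaller constant for all $\phi\in C_\infty$ with $c(\phi)=c$. On each $D_\gamma$, where $c=\infty$, we obtain Pickands' constant one without truncation, and show that it is the best possible. The constant $\kappa_\alpha$ is shown to be best possible in the limit $\alpha\to\infty$, but not for fixed $\alpha$. All these statements concern a fixed density as $n\to\infty$.

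The gain has a simple source. The classes above restrict the modulus of $\phi$ and leave its phase free. Where the modulus can be learned from neighboring frequencies, $\phi(t)$ lies near a known circle, and one real parameter remains to be estimated instead of two. The Bayes rule for a point on a circle is classical, and appears in crystallography as Sim's weight [10]. That nonlinear rules can improve on linear ones in a compound problem goes back to Robbins [8]; see Zhang [13] for Gaussian sequence models. Our use of blocks and thresholds follows [4] and [7].

Section 2 treats a known modulus. Section 3 defines the estimator and bounds its risk. Section 4 contains the main upper and lower bounds. Except in Lemma 4.1, $K$ denotes a varying constant that depends at most on $f$.

**2. The error attainable when the modulus is known.** Write

$$\theta=n^{1/2}\phi,\qquad Y=n^{1/2}\tilde\phi_n,\qquad Z=Y-\theta,\qquad r=|\theta|,\qquad s=r^2.$$

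Let $\xi$ be a complex normal variable with density $\pi^{-1}e^{-|z|^2}$. Let $b(x)$ be the ratio of the modified Bessel functions of orders one and zero. For $\rho\ge0$ define

$$\delta(y,\rho)=\rho\,b(2\rho|y|)\,y/|y|,\qquad F_\rho(z)=|\delta(\rho+z,\rho)-\rho|^2,\qquad m(\rho^2)=EF_\rho(\xi),\tag{2.1}$$

with $\delta(0,\rho)=0$. If $\Theta$ is uniform on the circle of radius $\rho$ and independent of $\xi$, then $E(\Theta\mid\Theta+\xi=y)=\delta(y,\rho)$. By rotation invariance, the Bayes risk is $m(\rho^2)$. Put

$$R_\alpha=2\int_0^\infty\frac{dx}{1+x^\alpha},\qquad\kappa_\alpha=\frac2{R_\alpha}\int_0^\infty m(x^{-\alpha})\,dx,\qquad R_\infty=2,\qquad\kappa_\infty=\frac12.\tag{2.2}$$

THEOREM 2.1. *Let $\phi\in C_\alpha$, $1<\alpha\le\infty$, and let $t_n$ be the largest root of $s(t)=1$. Then*

$$nJ_n^2\sim R_\alpha t_n,\qquad\int m(s(t))\,dt\sim\kappa_\alpha R_\alpha t_n,\tag{2.3}$$

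*and the rule $n^{-1/2}\delta(Y,r)$ has $I_n^2\sim\kappa_\alpha J_n^2$. Moreover $\kappa_\alpha$ obeys the bound in (1.2), and $\kappa_\alpha\to\frac12$ as $\alpha\to\infty$.*

The first relation in (2.3) is Theorem 2.1 of [6]. The rest depends on three lemmas.

LEMMA 2.1. *For all $y,\rho,\rho'$,*

$$\begin{gathered}|\delta(y,\rho)|\le\min(\rho,\rho^2|y|),\qquad|\delta(y,\rho)-\delta(y,\rho')|\le K|\rho-\rho'|,\\|\delta(y,\rho)-y|\le K\big(1+\big||y|-\rho\big|\big).\end{gathered}\tag{2.4}$$

*With $F_\infty(z)=(\operatorname{Im}z)^2$, the function $F_\rho(z)$ is continuous on $[0,\infty]\times\mathbb C$ and is at most $K(1+|z|^2)$.*

PROOF. We use the standard facts that $0\le b(x)<1$, $b(x)\le x/2$, $(xb)'=x(1-b^2)$, and $x(1-b(x))$ is bounded. The first inequality is immediate. The derivative of $\rho\,b(2\rho|y|)$ in $\rho$ is $(xb)'$ at $x=2\rho|y|$, which is bounded. This gives the second. The third follows from the second, because $|\delta(y,|y|)-y|=|y|(1-b(2|y|^2))\le K$. It implies the bound on $F_\rho$.

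Finally let $y=\rho+z$ and $\rho\to\infty$. Then $\rho(1-b(2\rho|y|))\to0$ and $\rho(y/|y|-1)\to i\operatorname{Im}z$, locally uniformly in $z$. ∎

LEMMA 2.2. *The function $m$ is continuous and positive on $(0,\infty)$, with $m(s)/s\to1$ as $s\to0$ and $m(s)\to\frac12$ as $s\to\infty$. Also*

$$m(s)\le\frac s{1+s}-\frac12\Big(\frac s{1+s}\Big)^5.\tag{2.5}$$

PROOF. Continuity and the two limits follow from Lemma 2.1. Positivity holds because $|\delta(y,\rho)|<\rho$ for $\rho>0$.

For (2.5), let $|\Theta|^2=s$ and $y=\Theta+\xi$. The moments $e_p=E|y|^{2p}$ are

$$e_1=1+s,\qquad e_2=2+4s+s^2,\qquad e_3=6+18s+9s^2+s^3.$$

Also $E\bar\Theta y=s$ and $E\bar\Theta y|y|^2=s^2+2s$. The variable $y_3=y|y|^2-(e_2/e_1)y$ is orthogonal to $y$, and

$$E\bar\Theta y_3=-\frac{s^2}{1+s},\qquad E|y_3|^2=\frac{p(s)}{1+s},\qquad p(s)=2+8s+7s^2+2s^3.$$

The Bayes risk is at most the error of projecting $\Theta$ on $y$ and $y_3$. That error is

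$$\frac s{1+s}-\frac{s^4}{(1+s)p(s)}.$$

Since $sp(s)\le2(1+s)^4$, (2.5) follows. ∎

LEMMA 2.3. *Let $W(t)=|\delta(Y(t),r(t))-\theta(t)|^2$ and $W_0(t)=W(t)-m(s(t))$. Then $EW(t)^2\le K$. Further, $EW_0(t)\to0$ as $n,t\to\infty$, and $EW_0(t)W_0(u)\to0$ as $n,t,u,|t-u|\to\infty$.*

PROOF. Each $Z(t)$ is a normalized sum of bounded, centered, independent variables. Its moments of each order are therefore bounded, and

$$EZ(t)\overline{Z(u)}=\phi(t-u)-\phi(t)\overline{\phi(u)},\qquad EZ(t)Z(u)=\phi(t+u)-\phi(t)\phi(u).\tag{2.6}$$

If $\psi=\arg\theta$, then $W(t)=F_{r(t)}(e^{-i\psi(t)}Z(t))$, so $EW(t)^2\le K$.

Take a sequence as in the last assertion. We may assume that $r(t)$ and $r(u)$ converge in $[0,\infty]$. Since $\phi$ vanishes at infinity, (2.6) and Lindeberg's theorem show that $e^{-i\psi(t)}Z(t)$ and $e^{-i\psi(u)}Z(u)$ converge jointly in law to independent copies of $\xi$. Lemma 2.1 and the moment bounds give the assertion. The one about $EW_0(t)$ is proved in the same way. ∎

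PROOF OF THEOREM 2.1. The integrand of $nJ_n^2$ is $sv/(s+v)$, with $v=1-|\phi|^2$. Its derivative in $v$ lies in $[0,1]$. Hence, for every square integrable $f$,

$$0\le\int\frac s{1+s}\,dt-nJ_n^2\le\int|\phi|^2dt.\tag{2.7}$$

For $x>0$ and large $n$ we have $\log s(xt_n)=-\int_{t_n}^{xt_n}\beta(t)\,dt/t$. Thus $s(xt_n)\to x^{-\alpha}$, the limit being $\infty$ for $x<1$ and $0$ for $x>1$ when $\alpha=\infty$. If $1<\alpha'<\alpha$, then $s(xt_n)\le x^{-\alpha'}$ for all $x\ge1$, once $n$ is large.

Each of $s/(1+s)$, $m(s)$ and $EW$ is at most $K\min(1,s)$. Dominated convergence and Lemma 2.3 now give (2.3) and the risk of $n^{-1/2}\delta(Y,r)$. Dominated convergence also gives the limit of $\kappa_\alpha$. The bound in (1.2) follows from (2.5) and the beta integral identity

$$\int_0^\infty(1+x^\alpha)^{-j-1}dx=\Big(1-\frac1{j\alpha}\Big)\int_0^\infty(1+x^\alpha)^{-j}dx.\qquad∎$$

**3. An estimator sequence.** Let $G_k=[2^k,2^{k+1})$, $k\ge1$. Divide $G_k$ into intervals, called *blocks*, whose common length is the largest power of two not exceeding $k$. For an interval $B$, let $|B|$ be its length and $\langle g\rangle_B$ the average of $g$ over it. Put

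$$s_B=\langle s\rangle_B,\qquad\hat s_B=\langle|Y|^2\rangle_B-1,\qquad V_B=\big\langle(|Y|^2-1-\hat s_B)^2\big\rangle_B,\qquad\tau_k=k^{-1/4}.$$

On a block $B\subset G_k$ define $\theta^*$ as follows.

(i) If $\hat s_B\le0$, then $\theta^*=0$.

(ii) If $\hat s_B>0$ and $V_B\le(1+k^{-1/8})(1+2\hat s_B)$, then $\theta^*=\delta(Y,\hat s_B^{1/2})$.

(iii) Otherwise $\theta^*=\hat s_BY/(1+\hat s_B)$.

The condition in (ii) tests whether $|\phi|$ is constant on $B$, to within the noise. Let $\Omega_k$ be the event $\hat s_{G_k}>\tau_k$. For $t\ge0$ our estimator is

$$n^{1/2}\hat\phi_n(t)=\begin{cases}Y(t),&0\le t<2,\\\theta^*(t),&t\in G_k,\ 2^k\le n,\text{ and }\Omega_k\text{ occurs},\\0,&\text{otherwise},\end{cases}\tag{3.1}$$

and $\hat\phi_n(-t)=\overline{\hat\phi_n(t)}$. It has the form $A_n\tilde\phi_n$, where $A_n$ is even, nonnegative, bounded, compactly supported, and determined by $|\tilde\phi_n|$.

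Call a block $B\subset G_k$ *flat* if the oscillation of $r$ on $B$ is at most $k^{-1/8}$. Let $\mu_B=\langle m(s)\rangle_B$ if $B$ is flat, and $\mu_B=s_B/(1+s_B)$ if it is not. By (2.5) and Jensen's inequality, every block satisfies

$$\langle m(s)\rangle_B\le\mu_B\le s_B/(1+s_B).\tag{3.2}$$

THEOREM 3.1. *Let $f$ be square integrable and $\epsilon>0$. There is a constant $K_\epsilon$, depending on $f$ and $\epsilon$, such that for $n\ge2$ and $0\le T\le n/2$ the estimator (3.1) satisfies*

$$\tfrac12nI_n^2\le\sum_{B\subset[2,T]}|B|\mu_B+(1+\epsilon)\int_T^\infty s\,dt+\epsilon T+K_\epsilon.\tag{3.3}$$

We prepare the proof with a law of large numbers over frequencies, a bound for one block, and a bound for the events $\Omega_k$.

LEMMA 3.1. *Let $P(z)$ be a polynomial in $z$ and $\bar z$, let $B$ be an interval with $1\le|B|\le n$, and let $w$ be a nonrandom function on $B$. Then*

$$E\big|\langle w\,(P(Z)-EP(\xi))\rangle_B\big|^2\le K_P|B|^{-1/2}\langle|w|^2\rangle_B,$$

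*where $K_P$ depends only on $P$ and $f$.*

PROOF. We may assume that $EP(\xi)=0$. Then $\Gamma(t,u)=EP(Z(t))\overline{P(Z(u))}$ is a fixed polynomial in the joint cumulants of $Z(t)$, $Z(u)$ and their conjugates. This polynomial vanishes at the cumulants of two independent copies of $\xi$. All the cumulants are bounded, and those of order three or more are $O(n^{-1/2})$. By (2.6),

$$|\Gamma(t,u)|\le K_P\big(n^{-1/2}+|\phi(t-u)|+|\phi(t+u)|+|\phi(t)|+|\phi(u)|+|\phi(2t)|+|\phi(2u)|\big).$$

As $\phi$ is square integrable, the average of $|\Gamma|^2$ over $B\times B$ is at most a constant times $|B|^{-1}$. The Schwarz inequality on $B\times B$ completes the proof. ∎

Since $\hat s_B-s_B=2\operatorname{Re}\langle\bar\theta Z\rangle_B+\langle|Z|^2-1\rangle_B$, it follows that

$$E(\hat s_B-s_B)^2\le K|B|^{-1/2}(1+s_B).\tag{3.4}$$

LEMMA 3.2. *Let $\ell_B=\langle|\theta^*-\theta|^2\rangle_B$. There are finite numbers $\omega_k\to0$ such that, for all $n\ge2^k$ and all blocks $B\subset G_k$,*

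$$E(\ell_B-\mu_B)_+\le\omega_k,\tag{3.5}$$

$$E(\ell_B-s_B)_+\le\omega_k(s_B+\tau_k).\tag{3.6}$$

PROOF. We drop the subscript $B$, except from $s_B$. Two bounds hold for every sample:

$$\langle|\theta^*|^2\rangle\le\min(\hat s_+,2\hat s_+^2),\qquad\langle|\theta^*-Y|^2\rangle\le K.\tag{3.7}$$

The first follows from (2.4) and $\langle|Y|^2\rangle=1+\hat s$. In cases (i) and (iii) the second holds with $K=1$. In case (ii),

$$\big\langle(|Y|-(1+\hat s)^{1/2})^2\big\rangle\le V/(1+\hat s)\le4,$$

and $(1+\hat s)^{1/2}$ is within $1$ of $\hat s^{1/2}$. So the last inequality of (2.4) applies.

Consequently $\ell\le K(1+\langle|Z|^2\rangle)$, and $E\ell^2\le K$. To prove (3.5), it is enough to show that $(\ell-\mu)_+\to0$ in probability along any sequence of triples $(k,n,B)$ with $k\to\infty$. We may pass to subsequences.

If $s_B\to0$, then $\ell\to0$ in probability by (3.4) and (3.7). Assume therefore that $s_B$ is bounded away from zero. By (3.4),

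$$\hat s/s_B=1+O_p(k^{-1/4}),\qquad\hat s_+^{1/2}-s_B^{1/2}=o_p(1).\tag{3.8}$$

In particular, case (i) has probability tending to zero.

*The linear rule.* With $\hat a=\hat s/(1+\hat s)$, the formula in (iii) has loss

$$\hat a^2\langle|Z|^2\rangle+(1-\hat a)^2s_B-2\hat a(1-\hat a)\operatorname{Re}\langle\bar\theta Z\rangle=\frac{s_B}{1+s_B}+o_p(1),\tag{3.9}$$

by (3.8) and Lemma 3.1.

*The test.* Put $\sigma=1+2s_B$, $\Delta=\langle(s-s_B)^2\rangle/\sigma$, and $N=2\operatorname{Re}(\bar\theta Z)+|Z|^2-1$. Then

$$V=\sigma\Delta+2\langle(s-s_B)N\rangle+\langle N^2\rangle-(\hat s-s_B)^2.$$

The last term is $O_p(k^{-1/2}\sigma)$. Next, $N^2$ is a polynomial in $Z,\bar Z$ with coefficients at most $K(1+s)$ in modulus. Its mean would be $1+2s$ if $Z$ were replaced by $\xi$. Since $\langle(1+s)^2\rangle\le\sigma^2(1+\Delta)$, Lemma 3.1 gives

$$\langle N^2\rangle=\sigma+O_p\big(k^{-1/4}\sigma(1+\Delta)^{1/2}\big),\qquad\langle(s-s_B)(|Z|^2-1)\rangle=O_p\big(k^{-1/4}(\sigma\Delta)^{1/2}\big).$$

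It remains to treat $\langle(s-s_B)\bar\theta Z\rangle$. By Lemma 3.1, the set where $s\le k^{1/8}\sigma$ contributes $O_p(k^{-3/16}\sigma\Delta^{1/2})$. Off this set, $r\le k^{-1/16}s\le2k^{-1/16}(s-s_B)$. The rest therefore has absolute mean at most $2k^{-1/16}\sigma\Delta$. Collecting terms and using (3.8), we find

$$\frac V{1+2\hat s}=1+\Delta+O_p\big(k^{-3/16}+k^{-1/16}\Delta\big).\tag{3.10}$$

On a flat block, $\Delta\le k^{-1/4}\langle(r+s_B^{1/2})^2\rangle/\sigma\le2k^{-1/4}$. So for flat blocks, case (ii) has probability tending to one.

*Proof of (3.5).* Suppose first that $\Delta$ is bounded away from zero. Then $B$ is eventually not flat, and by (3.10) case (iii) has probability tending to one. Thus (3.9) suffices.

Suppose instead that $\Delta\to0$. Then $\langle(r-s_B^{1/2})^2\rangle\le\sigma\Delta/s_B\to0$. By (2.4) and (3.8), the formula in (ii) has loss $\langle W\rangle+o_p(1)$. Since $|B|\to\infty$, Lemma 2.3 gives $E\langle W_0\rangle^2\to0$. This loss is therefore $\langle m(s)\rangle+o_p(1)$, which settles flat blocks. On the other blocks, (3.2) and (3.9) show that both formulas have loss at most $\mu+o_p(1)$. This proves (3.5).

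*Proof of (3.6).* Fix $0<\eta<1$. If $s_B>\eta^2$, then (3.2) and (3.5) give $E(\ell-s_B)_+\le\omega_k\eta^{-2}s_B$. If $s_B\le\eta^2$, then (3.7) gives $\ell\le(1+\eta)s_B+4\eta^{-1}\hat s^2$. By (3.4),

$$E(\ell-s_B)_+\le K\eta s_B+K\eta^{-1}k^{-1/2}.$$

Hence the supremum over $n$ and $B$ of $E(\ell-s_B)_+/(s_B+\tau_k)$ has upper limit at most $K\eta$ as $k\to\infty$. As $\eta$ is arbitrary, (3.6) holds after $\omega_k$ is enlarged. ∎

LEMMA 3.3. *Let $n\ge2^k$ and $G=G_k$. Then $s_GP(\Omega_k^c)\le K\tau_k$. If $s_G\le\tau_k/2$, then*

$$E(1+\hat s_G)1_{\Omega_k}\le K\big(k^{1/2}2^{-k/2}s_G+k4^{-k}\big).\tag{3.11}$$

PROOF. The first claim is trivial if $s_G\le2\tau_k$. Otherwise (3.4) and Chebyshev's inequality give

$$s_GP(\Omega_k^c)\le K2^{-k/2}(1+s_G^{-1})\le K\tau_k.$$

For the second claim, let $z_j(t)=e^{itX_j}-\phi(t)$ and $H_{ij}=\operatorname{Re}\langle z_i\bar z_j\rangle_G$. Expanding $|Y|^2-1=n^{-1}\sum_{i\ne j}e^{it(X_i-X_j)}$, we obtain

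$$\hat s_G=(1-n^{-1})s_G+\Lambda+U,\qquad\Lambda=2(1-n^{-1})\operatorname{Re}\langle\bar\theta Z\rangle_G,\qquad U=n^{-1}\sum_{i\ne j}H_{ij}.$$

Lemma 3.1 gives $E\Lambda^2\le K2^{-k/2}s_G$. Also $|H_{12}|\le4$. The moment $EH_{12}^2$ is at most the average over $G\times G$ of $|\phi(t-u)-\phi(t)\overline{\phi(u)}|^2$, which is at most $K2^{-k}$.

In the expansion of $EU^4$, a term vanishes if some index occurs only once. A remaining term with four distinct indices consists of two double edges or of a 4-cycle. By the Schwarz inequality it is at most $(EH_{12}^2)^2$. There are $O(n^3)$ terms with fewer distinct indices, each at most $16EH_{12}^2$. Hence

$$EU^4\le K(4^{-k}+n^{-1}2^{-k})\le K4^{-k}.$$

On $\Omega_k$ we have $\max(|\Lambda|,|U|)>\tau_k/4$, and so $1+\hat s_G\le K(\Lambda/\tau_k)^2+K(U/\tau_k)^4$. Taking expectations gives (3.11). ∎

PROOF OF THEOREM 3.1. Let $Q_k=nE\int_{G_k}|\hat\phi_n-\phi|^2dt$. The interval $[0,2)$ contributes at most $2$ to $\frac12nI_n^2$. If $2^k>n$, then $Q_k=\int_{G_k}s$. If $2^k\le n$, then (3.5) and the first part of Lemma 3.3 give

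$$Q_k\le\sum_{B\subset G_k}|B|\mu_B+K2^k(\omega_k+\tau_k).\tag{3.12}$$

We also have

$$Q_k\le\big(1+3\omega_k+Kk^{1/2}2^{-k/2}\big)\int_{G_k}s\,dt+Kk2^{-k}.\tag{3.13}$$

Indeed, the loss on $G_k$ is at most $\int_{G_k}s+\sum_B|B|(\ell_B-s_B)_+$. So (3.13) follows from (3.6) when $s_{G_k}>\tau_k/2$. When $s_{G_k}\le\tau_k/2$, note that $\int_{G_k}|\theta^*|^2\le\int_{G_k}|Y|^2$ by (3.7). The loss is then at most $\int_{G_k}s+3\cdot2^k(1+\hat s_{G_k})1_{\Omega_k}$, and (3.11) applies.

Choose $k_0$ so that the factor in (3.13) is at most $1+\epsilon$ for $k\ge k_0$. The sets $G_k$ with $k<k_0$ and $2^k\le n$ contribute a bounded amount, by (3.12). For $k\ge k_0$, use (3.12) if $2^k<T$ and (3.13) otherwise. The remainders add up to at most $\epsilon T/2+K_\epsilon$. A block to the right of $T$ has $|B|\mu_B\le\int_Bs$. A block with $T$ in its interior has $|B|\mu_B\le\log_2T\le\epsilon T/2+K_\epsilon$. This proves (3.3). ∎

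**4. The main result.** Let $M_n^2$ be the infimum of $I_n^2$ over nonrandom even functions $A_n$ that take values in $[0,1]$ and are nonincreasing on $[0,\infty)$.

THEOREM 4.1. *Let $f$ be square integrable. The estimator (3.1) has the following properties.*

(a) *For every $\epsilon>0$, $I_n^2\le(1+\epsilon)M_n^2+O(n^{-1})$.*

(b) *Suppose that $|\phi|$ is positive and nonincreasing for large $t$. Let $u_n$ be the largest root of $n^{1/2}|\phi(u)|=u/(\log u)^2$. Then*

$$nI_n^2\le\int m(n|\phi(t)|^2)\,dt+u_n+o(nJ_n^2)\le(1+o(1))\,nJ_n^2.\tag{4.1}$$

(c) *If $\phi\in C_\alpha$, $1<\alpha<\infty$, then (1.2) holds.*

(d) *If $\phi\in C_\infty$, then (1.3) holds.*

Part (a) is of the kind proved in [3], [4] and [7]. We include it to show that the gains in the other parts do not forfeit that guarantee.

PROOF. (a) Choose a function $A$ that comes within $n^{-1}$ of the infimum $M_n^2$. Then

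$$Q=\int_0^\infty\{A^2+(1-A)^2s\}\,dt\le\tfrac12nM_n^2+K=o(n).$$

Fix $0<\eta<1$. Let $T=\sup\{t:A(t)>\eta\}$, with $T=0$ if the set is empty. Then $T\le\eta^{-2}Q$, so (3.3) applies for large $n$.

Let $A_+$ and $A_-$ be the supremum and infimum of $A$ on a block. By (3.2),

$$\mu_B\le A_+^2+(1-A_+)^2s_B\le\langle A^2+(1-A)^2s\rangle_B+A_+^2-A_-^2.$$

The differences $A_+^2-A_-^2$ sum to at most $1$, and each block in $[2,T]$ has length at most $\log_2T$. Beyond $T$ we have $s\le(1-\eta)^{-2}(1-A)^2s$. Therefore

$$\tfrac12nI_n^2\le\{(1+\epsilon)(1-\eta)^{-2}+2\epsilon\eta^{-2}\}Q+K_\epsilon.$$

Taking first $\eta$ and then $\epsilon$ small proves (a).

(b) Let $|\phi|$ be positive and nonincreasing on $[t_0,\infty)$. Then $u_n\to\infty$, and $s\ge s(u_n)\to\infty$ on $[t_0,u_n]$. By Lemma 2.2,

$$\int_0^{u_n}m(s)\,dt\sim\tfrac12u_n,\qquad\int_0^{u_n}\frac s{1+s}\,dt\sim u_n.\tag{4.2}$$

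With (2.5) and (2.7), this gives $nJ_n^2\to\infty$ and the second inequality in (4.1).

Fix $\eta>0$ and let $T=\sup\{t:s(t)\ge\eta\}$. For large $n$ we have $T\ge u_n$. By (2.7), $T=O(nJ_n^2)$. Also $\eta T/2\le\int_{T/2}^\infty s=o(n)$, so (3.3) applies.

The blocks that meet $[0,u_n]$ contribute at most $u_n+\log_2T$ to the sum in (3.3). The total variation of $r$ beyond $u_n$ is $r(u_n)\le T/(\log T)^2$. A block in $[u_n,T]$ that is not flat accounts for more than $(\log_2T)^{-1/8}$ of this variation. Such blocks therefore have total length at most

$$T(\log T)^{-2}(\log_2T)^{9/8}=o(T).$$

It follows that

$$\tfrac12nI_n^2\le u_n+\int_{u_n}^Tm(s)\,dt+(1+\epsilon)\int_T^\infty s\,dt+\epsilon T+o(T).$$

Beyond $T$ we have $s\le\eta$, so $s/m(s)$ is uniformly near $1$ when $\eta$ is small. Use (4.2), and let $n\to\infty$, $\epsilon\to0$ and $\eta\to0$, in that order. This gives (4.1).

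(c) The hypothesis of (b) holds. Since $s(u_n)\to\infty$, while $s(xt_n)\to x^{-\alpha}$ for each $x>0$, we have $u_n/t_n\to0$. Now apply Theorem 2.1.

(d) By (b) and Theorem 2.1, $\limsup I_n^2/J_n^2\le\frac12(1+\lambda)$, where $\lambda=\limsup u_n/t_n\le1$. We may assume that $c<\infty$ and $\lambda>0$. Along a subsequence on which $u_n/t_n\to\lambda$,

$$(2+o(1))\log u_n=\log s(u_n)=\int_{u_n}^{t_n}\frac{\beta(t)}t\,dt\le(c+o(1))\log t_n\,\log(t_n/u_n).$$

Since $\log u_n\sim\log t_n$ along it, $2\le c\log(1/\lambda)$. That is, $\lambda\le e^{-2/c}$. ∎

We turn to the converse, in which the estimators are arbitrary.

THEOREM 4.2. *Let $\epsilon>0$. Let $\mathcal C$ be either $\{\phi\in C_\infty:c(\phi)=c\}$ for some $c\in[0,\infty]$, or $D_\gamma$ for some $\gamma$, in which case put $c=\infty$.*

(a) *For every estimator sequence there is a $\phi\in\mathcal C$ with*

$$\limsup_{n\to\infty}I_n^2/J_n^2\ge\tfrac12(1+e^{-2/c})-\epsilon.$$

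(b) *There is a positive $\phi_0\in\mathcal C$ such that, for every estimator sequence, some characteristic function $\phi$ with $|\phi|=\phi_0$ has $\limsup I_n^2/J_n^2\ge\frac12-\epsilon$.*

(c) *Statement (b) also holds with $C_\alpha$ in place of $\mathcal C$, for all finite $\alpha\ge\alpha_0(\epsilon)$.*

We use the van Trees inequality [5]. Consider a smooth family of densities whose parameter ranges over a compact interval, and a smooth prior that vanishes at the endpoints. Any estimator $\hat\psi$ of a smooth function $\psi$ of the parameter then satisfies

$$E(\hat\psi-\psi)^2\ge(E\psi')^2/(E\mathcal I+\mathcal I_0).\tag{4.3}$$

Here the expectations include the prior, and $\mathcal I$ and $\mathcal I_0$ are the Fisher informations of the sample and of the prior.

In the next lemma, $K_0$ denotes absolute constants, and $K'$ denotes constants depending only on $f_*$ and $\epsilon$.

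LEMMA 4.1. *Let $f_*$ be an even density with $\inf_x(1+x^2)f_*(x)>0$, whose characteristic function lies in the Sobolev space $H^1$. Let $0<\epsilon<1/10$. There is a number $S=S(f_*,\epsilon)$ with the following property.*

*Let $\phi_0(t)=e^{-h(|t|)}\in C_\alpha$, $2<\alpha\le\infty$, have density $f_0\ge(1-\epsilon)f_*$, where $h$ is smooth and increasing on $[0,\infty)$. Let $t_n$ refer to $\phi_0$, and suppose that for large $n$*

$$n^{1/2}\phi_0\ge S(1+h'^2+|h''|)\quad\text{on }[\epsilon t_n,(1-\epsilon)t_n].\tag{4.4}$$

*Let $0\le y_n\le t_n$. Then for any estimator sequence there are a characteristic function $\phi$ and integers $n_i\to\infty$ such that*

$$nI_n^2>t_n+y_n-K_0\epsilon t_n,\qquad n=n_1,n_2,\dots.\tag{4.5}$$

*Moreover $|\phi|=\phi_0e^\chi$, where $\chi$ is smooth and, for $t>0$, vanishes outside the disjoint intervals $[\epsilon t_{n_i},y_{n_i}]$. On the $i$th of these,*

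$$|\chi|\le K'/(n_i^{1/2}\phi_0),\qquad|\chi'|\le K'(1+h')/(n_i^{1/2}\phi_0).\tag{4.6}$$

PROOF. For a real function $p$, the integral $\int p^2/f_*$ is at most $K'$ times the squared $H^1$ norm of its Fourier transform. Approximate the characteristic function of $f_*$ in $H^1$. We obtain a real, even, smooth function $q$ of compact support, with inverse transform $g$, and a number $d>0$, such that

$$\int g^2/f_*<1+\epsilon,\qquad q>1-\epsilon\ \text{ on }[0,d].$$

We construct densities $f_i=f_{i-1}+p_i$ with $|p_i|\le\epsilon_if_*$ and $\sum\epsilon_i\le\epsilon$. All of them are at least $(1-2\epsilon)f_*$. Suppose that $f_{i-1}$ has been found, and that its characteristic function $\phi_{i-1}$ equals $\phi_0$ outside a bounded set. Take $n$ so large that $\epsilon t_n$ lies beyond this set and beyond $t_{n_{i-1}}$.

*The perturbation.* Let $\mathcal J$ be the set of integers $j$ for which $q(t-jd)$ is supported in $[\epsilon t_n,(1-\epsilon)t_n]$. Let $\mathcal J'$ be the subset for which this support also lies to the left of $y_n$. For $t>0$ put

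$$w(t)=n^{-1/2}\sum_{j\in\mathcal J}(\lambda_j+i\nu_j)\,q(t-jd),\qquad\zeta=w/\phi_0.$$

Here $\lambda_j$ and $\nu_j$ are real and at most $1/\epsilon$ in modulus, and $\lambda_j=0$ for $j\notin\mathcal J'$. Extend $w$ and $\zeta$ to $t<0$ by conjugate symmetry, and put $\phi_i=\phi_{i-1}+\phi_0(e^\zeta-1)$.

The supports have bounded overlap, so $|w|+|w'|+|w''|\le K'n^{-1/2}$. By (4.4),

$$|\zeta|+|\zeta'|+|\zeta''|\le K'/S.\tag{4.7}$$

Take $S$ large enough for this to be less than $\epsilon/2$. Then $\phi_0(e^\zeta-1)=w\,(e^\zeta-1)/\zeta$ and its first two derivatives are $O(n^{-1/2})$. Its inverse transform $p_i$ is real, has integral zero, and satisfies

$$(1+x^2)|p_i(x)|\le K't_nn^{-1/2}.$$

The right side tends to zero because $\alpha>2$. So for large $n$ we have $|p_i|\le\epsilon_if_*$ for all values of the parameters, and $f_i$ is a density. Also $\chi=\operatorname{Re}\zeta$ involves only the $\lambda_j$ and satisfies (4.6).

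*The Bayes risk.* For $t>0$ we have $n^{1/2}\partial\phi_i/\partial\nu_j=iq(t-jd)e^\zeta$. Hence

$$n^{1/2}\partial f_i/\partial\nu_j=2g(x)\sin(jdx)+g_j(x),$$

where $\int g_j^2/f_*\le K'/S^2$ by (4.7). Since $jd\ge\epsilon t_n\to\infty$, the Riemann–Lebesgue lemma gives $\int4g^2\sin^2(jdx)/f_*\to2\int g^2/f_*$, uniformly in $j$. If $S$ and $n$ are large, the information in the sample about $\nu_j$ is therefore at most $2+K_0\epsilon$. The same holds for $\lambda_j$, with the cosine in place of the sine.

Give the free parameters independent priors with density $\epsilon\cos^2(\pi\epsilon x/2)$ on $|x|\le1/\epsilon$. Each has $\mathcal I_0=\pi^2\epsilon^2$. For $jd\le t<(j+1)d$, the derivative of $n^{1/2}\operatorname{Im}\phi_i(t)$ in $\nu_j$ is $q(t-jd)\operatorname{Re}e^\zeta\ge1-2\epsilon$.

Apply (4.3) with the other parameters held fixed. The Bayes risk for $n^{1/2}\operatorname{Im}\phi_i(t)$ is at least $\frac12-K_0\epsilon$. If $j\in\mathcal J'$, the same bound holds for the real part, by use of $\lambda_j$. Both bounds hold at $-t$ as well. On integrating over $t$, we see that the prior mean of $nI_n^2$ is at least

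$$(1-2K_0\epsilon)\,d\,(\#\mathcal J+\#\mathcal J').$$

Now $d\,\#\mathcal J\ge(1-2\epsilon)t_n-K'$ and $d\,\#\mathcal J'\ge y_n-2\epsilon t_n-K'$. So some value of the parameters gives (4.5) under $f_i$, with a larger $K_0$. Fix that value, and put $n_i=n$.

*The limit.* Let $f=\lim f_i$ and $\epsilon'=\sum_{j>i}\epsilon_j$. Then $f\ge(1-2\epsilon')f_i$, and $\|\phi-\phi_i\|_2\le K'\epsilon'$. By Minkowski's inequality, the root risks under $f$ and $f_i$ satisfy

$$I_n(f)\ge(1-2\epsilon')^{n/2}\big(I_n(f_i)-K'\epsilon'\big).$$

We choose the later $\epsilon_j$ after $n_i$ and $f_i$ have been fixed, and so small that the strict inequality (4.5) at $n_i$ persists under $f$. ∎

PROOF OF THEOREM 4.2. It suffices to prove the assertions with $K_0\epsilon$ in place of $\epsilon$.

For (a) and (b), let $h(t)=h_0(t+t_0)-h_0(t_0)$, where

$$h_0(t)=(\log t)^{3/2},\qquad\tfrac14c(\log t)^2,\qquad\text{or}\qquad t^\gamma,$$

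according as $c=0$, $0<c<\infty$, or $c=\infty$. Since $\beta=2th'$, the function $\phi_0=e^{-h(|t|)}$ has the behavior required in $\mathcal C$. For large $t_0$ we have $\phi_0''>0$ on $(0,\infty)$. Two integrations by parts give its inverse transform,

$$f_0(x)=\frac1{\pi x^2}\int_0^\infty(1-\cos tx)\,\phi_0''(t)\,dt.$$

This is Pólya's construction. The function $f_0$ is a positive continuous density, and $x^2f_0(x)$ has a positive limit as $|x|\to\infty$. Also $\phi_0\in H^1$, so we may take $f_*=f_0$.

Condition (4.4) holds for every $S$. In the first two cases, $h'$ and $h''$ are bounded, while $n^{1/2}\phi_0((1-\epsilon)t_n)\to\infty$. In the third, they grow at most like powers of $t$, while $n^{1/2}\phi_0((1-\epsilon)t_n)$ grows exponentially in $t_n^\gamma$.

Taking $y_n=0$ gives $|\phi|=\phi_0$ and $nJ_n^2\sim2t_n$. This proves (b).

For (a), let $y_n$ be the root of $n^{1/2}\phi_0(y)=y$. Then $n^{1/2}\phi_0(t)\ge t$ for $t\le y_n$. By (4.6), $\chi\to0$ and $|\chi'|\le K'(1+h')/t$. The last bound is $o(h')$, since $th'\to\infty$. Thus $|\phi|\sim\phi_0$, and the two functions $\beta$ are asymptotically equal. Consequently $\phi\in\mathcal C$, its root of $s=1$ is asymptotic to $t_n$, and $nJ_n^2\sim2t_n$.

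For any finite positive $c'<c$ and large $n$,

$$2\log y_n=\int_{y_n}^{t_n}2h'(t)\,dt\ge c'\log y_n\,\log(t_n/y_n).$$

Hence $\liminf y_n/t_n\ge e^{-2/c}$, which is trivially true also for $c=0$. Now (4.5) gives (a).

For (c), let $f_*$ be the Cauchy density with scale $\frac12$, and let $\phi_0(t)=(1+|t|/\alpha)^{-\alpha/2}\in C_\alpha$. Then $\phi_0(t)=Ee^{-|t|\Xi}$, where $\Xi$ has the gamma law with shape $\alpha/2$ and scale $1/\alpha$. So $f_0$ is a mixture of Cauchy densities, and

$$f_0\ge f_*\,E\min\{2\Xi,(2\Xi)^{-1}\}.$$

As $\alpha\to\infty$, $\Xi\to\frac12$ in probability. Therefore $f_0\ge(1-\epsilon)f_*$ for large $\alpha$.

Here $1+h'^2+|h''|\le2$, and $n^{1/2}\phi_0((1-\epsilon)t_n)\to(1-\epsilon)^{-\alpha/2}$. Since $S$ does not depend on $\alpha$, (4.4) holds for large $\alpha$. Lemma 4.1, with $y_n=0$, gives $\limsup I_n^2/J_n^2\ge(1-K_0\epsilon)/R_\alpha$. As $R_\alpha\to2$, this proves (c). ∎

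**5. Discussion.** The optimal kernel requires knowledge of $|\phi|$. By Theorems 2.1 and 4.2(b), the best constant that this knowledge can guarantee on $C_\infty$ is $\frac12$, so the optimal kernel loses a factor of two. Theorem 4.1 shows how much of that factor the sample can recover. Roughly, the modulus can be learned at frequencies where $n^{1/2}|\phi(t)|$ is large but much smaller than $t$. When $\beta(t)\sim c\log t$, these make up a fraction $1-e^{-2/c}$ of $[0,t_n]$. In $D_\gamma$ the fraction is zero.

The minimax constant for balls of supersmooth densities is known; see [9] and Theorem 5.2 of [4]. Theorem 4.2 differs in that the unfavorable density is fixed as $n$ grows, and is compared with its own $J_n^2$. The distinction between the two kinds of bound is studied in [2]. The theorem does not prevent an estimator from doing better at particular densities, such as the normal.

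Three limitations should be noted. First, for finite $\alpha$, the risk $m$ is least among rules $a(|y|)y$ in the limiting Gaussian problem at one frequency, but we have not shown that $\kappa_\alpha$ is least among all estimators. Second, when $|\phi|$ oscillates, as it does for the uniform density, only part (a) of Theorem 4.1 applies. Third, our bounds are not claimed to be uniform in $f$, and the block lengths and thresholds were chosen for the proofs rather than for moderate samples.
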